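\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\title{Burkholder inequality for $k$-wise martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For real sequences whose $k$-term subsequences are martingales, $k\ge2$, we prove that $\|S\|_p\le C\|X^*\|_p$ holds exactly when $1<p\le2\lfloor k/2\rfloor$, and that the reverse inequality fails for all $0<p<\infty$. For $1<p\le2$ and every $k$, the best $C$ in this class is the Bogdan--Wi\k{e}cek constant $\sqrt{2/(p(p-1))}$.
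\end{abstract}
\maketitle

\section{Introduction}
Let $k\ge2$ be an integer. We call a sequence $(X_n)_{n\ge1}$ of integrable real random variables a \emph{$k$-wise martingale} if
\begin{equation}\label{kwise}
\E[X_t\mid X_{t_1},\dots,X_{t_{k-1}}]=X_{t_{k-1}},\qquad 1\le t_1\le\dots\le t_{k-1}<t.
\end{equation}

\begin{theorem}\label{main}
Let $k\ge2$ and $0<p<\infty$. Let $c_{p,k}\ge0$ and $C_{p,k}\le\infty$ be the best constants for which all $k$-wise martingales satisfy
\begin{equation}\label{BDG}
c_{p,k}\|X_n^*\|_p\le\|S_n(X)\|_p\le C_{p,k}\|X_n^*\|_p,\qquad n\ge1,
\end{equation}
where $X_0=0$, $\Delta X_j=X_j-X_{j-1}$, $S_n(X)^2=\sum_{j=1}^n(\Delta X_j)^2$ and $X_n^*=\max_{j\le n}|X_j|$. Then:
\begin{enumerate}
\item[(i)] $C_{p,k}=\sqrt{\dfrac{2}{p(p-1)}}$ if $1<p\le2$;
\item[(ii)] $C_{p,k}<\infty$ if and only if $1<p\le2\lfloor k/2\rfloor$;
\item[(iii)] $c_{p,k}=0$.
\end{enumerate}
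\end{theorem}

For martingales, \eqref{BDG} holds with positive finite constants by the theorems of Burkholder \cite{B66} for $p>1$ and Davis \cite{Davis} for $p=1$. It fails for $p<1$, see Burkholder and Gundy \cite{BG}. Garsia \cite[Theorem II.1.1]{Garsia} obtained the upper constant $\sqrt{2p}$ for $p\ge2$, and Burkholder \cite{B02} found the best upper constant $\sqrt3$ for $p=1$. Bogdan and Wi\k{e}cek \cite{BW} gave a proof for $p>1$ based on the Bregman divergence, and their upper constant for $1<p<2$ is the one in (i).

The $2$-wise martingales are the weak martingales of Nelson \cite{Nelson}, see also Berman \cite{Berman}. In continuous time, the weak Brownian motions of order $k$ of F\"ollmer, Wu and Yor \cite{FWY} satisfy \eqref{kwise}. Maximal inequalities under the different assumption of $k$-wise independent increments are studied by Narayanan \cite{Nar}.

Our aim is to show how far the method of \cite{BW} can go. The upper bound in (i) is theirs, because its proof only uses $\E[\Delta X_j\mid X_{j-1}]=0$. The new content of (i) is the matching lower bound for every $k$. Consequently, an argument which uses the martingale property only through conditioning on a bounded number of values of $X$ cannot improve their constant for any $p\in(1,2)$. By (ii) and (iii), such an argument also cannot reach $p=1$, or prove the lower estimate in \eqref{BDG}, for which \cite{BW} relies on Doob's inequality.

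We deduce the lower bound in (i) from an approximation theorem. A finite sequence of random variables is \emph{simple} if it takes finitely many values. Finite sequences are extended, when needed, by repeating the last term. The \emph{path} $[y_0,\dots,y_N]$ of a real sequence is the sequence with consecutive repetitions erased, so $[0,0,1,1,0]=[0,1,0]$. The square function and the maximal function depend only on the path.

\begin{theorem}\label{approx}
Let $(Y_j)_{j=0}^N$ be a simple sequence such that $Y_0=0$ and
\begin{equation}\label{balance}
\E\sum_{j=1}^N\one_{\{Y_{j-1}=x\}}\Delta Y_j=0,\qquad x\in\R.
\end{equation}
Let $k\ge2$, $0<p<2$ and $\varepsilon>0$. On some probability space there are a simple $k$-wise martingale $(X_j)_{j=1}^n$ and an event $G$ of positive probability such that the law of $[0,X_1,\dots,X_n]$ given $G$ is the law of $[Y_0,\dots,Y_N]$, and
\[
\E\bigl[\bigl(1+S_n(X)^p+(X_n^*)^p\bigr)\one_{G^c}\bigr]\le\varepsilon.
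\]
\end{theorem}

The Bregman divergence of a differentiable convex function $\phi$ is $F_\phi(a,b)=\phi(b)-\phi(a)-\phi'(a)(b-a)$. Condition \eqref{balance} says exactly that
\[
\E\phi(Y_N)-\phi(0)=\E\sum_{j=1}^NF_\phi(Y_{j-1},Y_j)
\]
for all such $\phi$. Thus, for moments of order less than $2$, these identities carry as much information as \eqref{kwise}, however large $k$ is.

Theorem~\ref{approx} is proved in Section~\ref{s.approx} and Theorem~\ref{main} in Section~\ref{s.main}. We first build a signed measure satisfying \eqref{kwise}, and then make it almost positive by a random change of time. The random times come from a theorem of Jakobsen \cite{Jak}, stated in \cite[Theorem 10]{JSC}. We also borrow two classical devices. One is computing modulo powers of an augmentation ideal, as in Fox \cite{Fox}. The other is steering a martingale by rare large jumps, as in the counterexamples for $p<1$. The resulting sequences are very long, and we do not estimate their length.

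Let us compare the constants. For $2<p\le2\lfloor k/2\rfloor$ we obtain
\begin{equation}\label{large}
C_{p,k}\le\sqrt{\frac{4p}{r(r-1)}},\qquad r=\frac{p}{\lceil p/2\rceil}.
\end{equation}
For even $p$ this is Garsia's $\sqrt{2p}$. We do not determine $C_{p,k}$ in this range, nor the best constants for ordinary martingales. For $1<p<2$, however, martingales satisfy
\begin{equation}\label{gap}
\|S_n(X)\|_p\le\sqrt{\frac{4-p}{p}}\,\|X_n^*\|_p,\qquad\text{and}\qquad\frac{4-p}p<\frac2{p(p-1)},
\end{equation}
so $C_{p,k}$ does not tend to the martingale constant as $k\to\infty$.

The estimate \eqref{gap} is not used below. It follows by changing the exponent in Burkholder's argument \cite{B02}. Put $\gamma=2(2-p)/p$ and $U(x,t,z)=(t-x^2)z^{p-2}-\gamma z^p$. For $y\in\R$, $t\ge0$, $z>0$ and $|x|\le z$ we have
\[
U\bigl(y,t+(y-x)^2,z\vee|y|\bigr)\le U(x,t,z)-2xz^{p-2}(y-x).
\]
This is an equality if $|y|\le z$. If $|y|>z$, we scale to $z=1$ and use $2(|y|-|y|^{p-1})\le\gamma(|y|^p-1)$, which for $|y|=e^{2u}$ reads $p\sinh((2-p)u)\le(2-p)\sinh(pu)$. Iterating along a martingale in $L^p$, with $z_j=X_j^*\vee\varepsilon$, we get $\E S_n(X)^2z_n^{p-2}\le(1+\gamma)\E z_n^p$. H\"older's inequality and the limit $\varepsilon\to0$ give \eqref{gap}.

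Finally, we write $F_r$ for the divergence of $|x|^r$, and $x^{\langle r-1\rangle}=|x|^{r-1}\operatorname{sign}x$. For $1<r\le2$, Taylor's formula yields the estimate used in \cite{BW}:
\begin{equation}\label{pointwise}
d_r(b-a)^2\le F_r(a,b)\,(|a|\vee|b|)^{2-r},\qquad d_r=r(r-1)/2.
\end{equation}

\section{Proof of the approximation theorem}\label{s.approx}
Fix $k\ge2$ and let $m=\lfloor k/2\rfloor$, so that $k\le2m+1$. For a path $w=[w_0,\dots,w_l]$ put
\[
w^*=\max_j|w_j|,\qquad S(w)^2=\sum_j(w_j-w_{j-1})^2,\qquad\ell(w)=\sum_j|w_j-w_{j-1}|.
\]
All measures below are signed and finitely supported. We compare them pointwise, and we identify a path with its Dirac mass. A measure on paths \emph{starts at $x$} if every path in its support does.

The product $uv$ of two paths is their concatenation if $u$ ends where $v$ starts, and zero otherwise. It extends bilinearly to an associative product of measures, and $|\rho\rho'|\le|\rho||\rho'|$. A \emph{loop at $x$} is a path from $x$ to $x$. The trivial path $[x]$ is the unit for such loops.

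Let $I$ be the span of the differences $u-v$, where the paths $u,v$ have the same starting point and the same endpoint. A measure of total mass zero on paths from $x$ to $y$ belongs to $I$. Let $I^j$ be the span of the products of $j$ such differences. Each $I^j$ is a two-sided ideal. We write $\rho\equiv\rho'$ if $\rho-\rho'\in I^{m+1}$.

A \emph{martingale law} is the law of $[M_0,\dots,M_N]$ for a simple martingale $M$ with constant $M_0$. The martingale laws starting at a given point form a convex set. Let $\cL$ be the linear span of those starting at $0$. Let $\cK$ be the set of positive multiples of the laws of $[0,X_1,\dots,X_n]$, where $n$ is arbitrary and $X$ is a simple $k$-wise martingale.

We will twice use \emph{sign randomization}. If a deterministic sequence $y$ has $l$ nonzero increments, then multiplying them by independent symmetric signs gives a martingale which equals $y$ with probability $2^{-l}$.

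\begin{lemma}\label{transfer}
Let $\mu\in\cL+I^{m+1}$ be a nonzero nonnegative measure starting at $0$. There is a finite set $W$ of paths such that for every $\varepsilon>0$ we have $\mu+\theta\in\cK$ for some measure $\theta\ge0$ on $W$ of mass at most $\varepsilon$.
\end{lemma}

\begin{proof}
For $y=(y_0,\dots,y_l)$ and integers $1\le\tau_1<\dots<\tau_l\le n$, let $y^\tau=(y^\tau_t)_{t=0}^n$ be the sequence which starts at $y_0$, moves to $y_i$ at time $\tau_i$, and otherwise stays still. The \emph{trace} of a measure on sequences is its image under $y\mapsto[y]$. Call a measure $\nu$ on $\{0\}\times\R^n$ \emph{fair} if
\[
\int f(y_{t_1},\dots,y_{t_{k-1}})(y_t-y_{t_{k-1}})\,\nu(dy)=0
\]
for all functions $f$ and all $0\le t_1\le\dots\le t_{k-1}\le t\le n$. Fair measures form a linear space. It contains the distributions of simple martingales starting at $0$, and every measure whose marginals on at most $k$ coordinates vanish. The maps $y\mapsto y^\tau$ preserve fairness and trace. A fair probability measure is the distribution of a $k$-wise martingale.

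\emph{Step 1: $\mu$ is the trace of a fair signed measure.} Let $u,v$ be paths from $a$ to $b$. By repeating terms, represent them by sequences $(u_0,\dots,u_l)$ and $(v_0,\dots,v_l)$ with the same $l\ge1$. Consider the increasing $l$-tuples
\[
\alpha^i=(1,\dots,i-1,\;l,\;l+i+1,\dots,2l),\qquad\beta^i=(1,\dots,i,\;l+i+1,\dots,2l),
\]
and the measure $\pi=\sum_{i=1}^l\delta_{\alpha^i}-\sum_{i=1}^{l-1}\delta_{\beta^i}$ of mass one. In each of the two sums, the $j$-th coordinate takes the value $j$ in the last $l-j$ terms and the value $l+j$ in the first $j-1$ terms. Only $\alpha^j_j=l$ remains, so every one-dimensional marginal of $\pi$ is $\delta_l$. For $0\le t\le2l$ it follows that
\begin{align*}
\sum_\tau\pi(\tau)\delta_{u^\tau_t}
&=\delta_a+\sum_{j=1}^l\pi(\tau_j\le t)(\delta_{u_j}-\delta_{u_{j-1}})
=\delta_a+\one_{\{t\ge l\}}(\delta_b-\delta_a).
\end{align*}
The same holds for $v$. Hence $\sum_\tau\pi(\tau)(\delta_{u^\tau}-\delta_{v^\tau})$ is a measure on sequences from $a$ to $b$ with trace $u-v$, mass zero, and vanishing one-dimensional marginals.

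Given a nonzero product of $m+1$ differences, take the product of the corresponding $m+1$ measures and concatenate the sequences in consecutive blocks of time. The trace is the given product. Since $k\le2m+1$, any $k$ times leave some block with at most one of them. The marginal at these times is therefore a product with a zero factor, and it vanishes.

Now $\mu$ is a linear combination of martingale laws and such products. Multiplying on the left by $[0]$, we may assume that all of them start at $0$. After extending the sequences to a common length, we obtain a fair measure $\nu$ on $\{0\}\times\R^N$ with trace $\mu$.

\emph{Step 2: removing the negative part.} We use the following theorem \cite{Jak}, \cite[Theorem 10]{JSC}: for every $N$ and $\delta>0$ there are an integer $n$ and random integers $1\le T_1<\dots<T_N\le n$ such that the laws of $(T_i)_{i\in\sigma}$ and $(T_i)_{i\in\sigma'}$ are within $\delta$ in $\ell^1$ whenever $\sigma,\sigma'\subset\{1,\dots,N\}$ have the same size.

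For $y$ in the support of $\nu$, let $P_y$ be the law of $y^T$. The sequence $y^T$ is determined by $[y]$ and by its jump times, which are the $T_i$ with $y_i\ne y_{i-1}$. If $[y]=[y']$, then $y$ and $y'$ have equally many jumps, so $\|P_y-P_{y'}\|_{\ell^1}\le\delta$. Choose one representative $y(w)$ in the support of $\nu$ for each path $w$ that occurs. The measure $\bar\nu=\sum_y\nu(y)P_y$ is fair, has trace $\mu$, and satisfies
\[
\Bigl\|\bar\nu-\sum_w\mu(w)P_{y(w)}\Bigr\|_{\ell^1}\le\delta\|\nu\|_{\ell^1}.
\]
As $\mu\ge0$, the negative part $\bar\nu^-$ has mass at most $\delta\|\nu\|_{\ell^1}$.

Let $q_z$ be the distribution of the sign randomization of a sequence $z$. Each $z$ in the support of $\bar\nu$ has at most $N$ jumps, so
\[
\bar\nu+2^N\sum_z\bar\nu^-(z)\,q_z
\]
is nonnegative. It is also fair. Its trace is $\mu+\theta$, where $\theta\ge0$ has mass at most $2^N\delta\|\nu\|_{\ell^1}$. The measure $\theta$ is carried by the set $W$ of paths obtained from the support of $\nu$ by changing signs of increments. Neither $W$, $N$ nor $\nu$ depends on $\delta$, and the lemma follows.
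\end{proof}

We next measure how much martingale mass is needed to dominate a signed measure modulo $I^{m+1}$. Let $R\ge1$, and let $\rho$ be a measure on paths in $[-R,R]$ which starts at a point $x$. Define $\cN_R(\rho)$ as the infimum of all $c\ge0$ such that
\[
\rho'\equiv\rho\quad\text{and}\quad|\rho'|\le cQ
\]
for some measure $\rho'$ and some martingale law $Q$ starting at $x$ with paths in $[-2R,2R]$.

\begin{lemma}\label{norm}
On such measures $\cN_R$ has the following properties.
\begin{enumerate}
\item[(a)] It is a seminorm for each starting point, and $\cN_R(\rho_1\rho_2)\le\cN_R(\rho_1)\cN_R(\rho_2)$.
\item[(b)] $\cN_R(w)\le e^{\ell(w)/R}$ for every path $w$ in $[-R,R]$.
\item[(c)] If $a$ is a probability measure on loops at $x$, $0<\delta\le1$ and $\cN_R(a)\le e^\delta$, then $\cN_R(a-[x])\le4^{m+1}\delta$.
\item[(d)] If $\rho\in I^j$ is fixed, then $\cN_R(\rho)=O(R^{-j})$ as $R\to\infty$. This holds uniformly for the translates of $\rho$ by $h\in[-R/2,R/2]$.
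\end{enumerate}
\end{lemma}

\begin{proof}
(a) Homogeneity is clear, subadditivity follows by mixing martingale laws, and finiteness will follow from (b). Suppose that $\rho_i'\equiv\rho_i$ and $|\rho_i'|\le c_iQ_i$ for $i=1,2$. Then $\rho_1'\rho_2'\equiv\rho_1\rho_2$ and $|\rho_1'\rho_2'|\le c_1c_2Q_1Q_2$. Run the first martingale and, if it ends at the starting point of the second, continue with an independent copy of the second. This gives a martingale law $Q\ge Q_1Q_2$.

(b) Clearly $\cN_R([x])\le1$, and by (a) it remains to treat a single step $[x,y]$. Say $y>x$. The martingale which moves from $x$ to $y$ or $-2R$ chooses $y$ with probability
\begin{equation}\label{steer}
\Bigl(1+\frac{y-x}{x+2R}\Bigr)^{-1}\ge e^{-|y-x|/R}.
\end{equation}
For $y<x$ we use $2R$ in place of $-2R$.

(c) Let $L=\lfloor1/\delta\rfloor$. By Taylor's formula for $(1+s)^{1/L}$ with $s=z^L-1$, the polynomial $z-1-\sum_{j=1}^m\binom{1/L}{j}(z^L-1)^j$ is divisible by $(z-1)^{m+1}$. Since $a-[x]\in I$, we get
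\[
a-[x]\equiv\sum_{j=1}^m\binom{1/L}{j}\bigl(a^L-[x]\bigr)^j.
\]
Here $\bigl|\binom{1/L}{j}\bigr|\le1/L\le2\delta$, and $\cN_R(a^L-[x])\le e+1<4$ by (a). This gives the bound.

(d) By (a) it suffices to consider $j=1$ and $\rho=u-v$, where $u,v$ are paths from $x$ to $y$. With $w=[y,x]$ we have
\[
u-v=u\bigl([y]-wv\bigr)+\bigl(uw-[x]\bigr)v.
\]
Since $wv$ and $uw$ are loops, (a), (b) and (c) give $\cN_R(u-v)=O(1/R)$. For large $R$ all the translated paths lie in $[-R,R]$, and the bounds depend only on their lengths.
\end{proof}

\begin{lemma}\label{absorb}
For every $p>0$ there is $A_p<\infty$ with the following property. Let $\mu$ be a probability measure and $\eta$ a measure, both starting at $0$. If $\mu-\eta\in\cL$ and $\cN_R(\eta)<c$, then there is $\theta\ge0$ such that $\mu+\theta\in\cK$ and
\[
\int\bigl(1+S(w)^p+(w^*)^p\bigr)\,\theta(dw)\le A_p\,c\,R^p.
\]
\end{lemma}

\begin{proof}
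Choose $\eta'\equiv\eta$ with $|\eta'|\le cQ$, as in the definition of $\cN_R$, and put $\theta_1=cQ-\eta'$. Then $0\le\theta_1\le2cQ$ and
\[
\mu+\theta_1=(\mu-\eta)+cQ+(\eta-\eta')\in\cL+I^{m+1}.
\]
The law $Q$ comes from a martingale bounded by $2R$. By the classical Burkholder inequality with exponent $p\vee2$, the integral of $1+S(w)^p+(w^*)^p$ against $Q$ is at most $R^p$ times a constant depending only on $p$. Now apply Lemma~\ref{transfer} to $\mu+\theta_1$. As $W$ is finite, the additional measure can be chosen to contribute at most $c$ to the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Let $\mu$ be the law of $[Y_0,\dots,Y_N]$, and let $R\ge1$ exceed all the values of $|Y_j|$. Put $b_x=\frac12([x,R]-[x,-R])$. We claim that for every path $w$ from $0$ to $x$ and every $y$,
\begin{equation}\label{inL}
w\Bigl([x,y]-[x]-\frac{y-x}{R}\,b_x\Bigr)\in\cL.
\end{equation}
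The measure $\kappa=\delta_y-\delta_x-\frac{y-x}{2R}(\delta_R-\delta_{-R})$ on $\R$ has zero mass and zero first moment. Take a probability measure $\kappa_1$ which is symmetric about $x$ and charges each point of the support of $\kappa$. For small $s>0$, $\kappa_2=\kappa_1+s\kappa$ is also a probability measure with mean $x$. Run the sign randomization of $w$ and, if it follows $w$, make one more step to a point chosen according to $\kappa_i$. The two martingale laws obtained for $i=1,2$ differ by a nonzero multiple of the measure in \eqref{inL}. This proves the claim.

We have the telescoping identity
\[
[Y_0,\dots,Y_N]=[0]+\sum_{j=1}^N[Y_0,\dots,Y_{j-1}]\bigl([Y_{j-1},Y_j]-[Y_{j-1}]\bigr).
\]
Taking expectations and using \eqref{inL} and $[0]\in\cL$, we obtain $\mu-\eta\in\cL$, where
\[
\eta=\frac1R\sum_x\rho_xb_x,\qquad\rho_x=\E\sum_{j=1}^N\one_{\{Y_{j-1}=x\}}\Delta Y_j\,[Y_0,\dots,Y_{j-1}].
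\]
The sum over $x$ is finite. Each $\rho_x$ is a measure on paths from $0$ to $x$, does not depend on $R$, and has mass zero by \eqref{balance}. Thus $\rho_x\in I$. Lemma~\ref{norm} gives $\cN_R(\rho_x)=O(1/R)$ and $\cN_R(b_x)\le e^2$, whence
\[
\cN_R(\eta)=O(R^{-2}).
\]
By Lemma~\ref{absorb} there is $\theta\ge0$ with $\mu+\theta\in\cK$ and
\[
\int\bigl(1+S(w)^p+(w^*)^p\bigr)\,\theta(dw)=O(R^{p-2}).
\]
Since $p<2$, this is at most $\varepsilon$ for large $R$. Let $X$ be a simple $k$-wise martingale whose path has law proportional to $\mu+\theta$. Given $X$, with path $w$, let $G$ occur with probability $\mu(w)/(\mu(w)+\theta(w))$. Then $X$ and $G$ have the required properties.
\end{proof}

\section{Proof of the main theorem}\label{s.main}
We keep $m=\lfloor k/2\rfloor$. In the upper estimates we may assume that $X_n^*\in L^p$, which makes all the expectations below finite. For $1<p\le2m$ put
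\[
s=\lceil p/2\rceil\le m,\qquad r=p/s\in(1,2],\qquad V_j=\sum_{i=1}^jF_r(X_{i-1},X_i).
\]
By \eqref{pointwise}, $d_rS_n(X)^2\le V_n(X_n^*)^{2-r}$, so H\"older's inequality gives
\begin{equation}\label{holder}
d_r\|S_n(X)\|_p^2\le\|V_n\|_s\,\|X_n^*\|_p^{2-r}.
\end{equation}
If $p\le2$, then $s=1$, $r=p$, and \eqref{kwise} yields $\E V_n=\E|X_n|^p\le\E(X_n^*)^p$. Hence
\begin{equation}\label{upper}
C_{p,k}\le d_p^{-1/2},\qquad1<p\le2.
\end{equation}
This is the argument of \cite{BW}. It settles the case $\mathbf{p=2}$, because the bound $1$ is attained for $n=1$.

\medskip
In the case $\mathbf{2<p\le2m}$ we apply Garsia's argument to $V$ in place of $S^2$. Let $D_l=V_l^{s-1}-V_{l-1}^{s-1}\ge0$. By convexity,
\[
V_n^s\le s\sum_{j=1}^nV_j^{s-1}(V_j-V_{j-1})=s\sum_{l=1}^nD_l\,(V_n-V_{l-1}).
\]
The variable $D_l$ is a sum of products of $s-1$ factors $F_r(X_{i-1},X_i)$ with $i\le l$. Each product depends on at most $2s-2$ values of $X$. Together with $X_{j-1}$ these are at most $2s-1\le k-1$ values, so \eqref{kwise} gives
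\[
\E D_l\,X_{j-1}^{\langle r-1\rangle}\Delta X_j=0,\qquad j>l.
\]
In $\E D_l(V_n-V_{l-1})$ we may therefore replace $V_n-V_{l-1}$ by
\[
F_r(X_{l-1},X_l)+|X_n|^r-|X_l|^r=|X_n|^r+(r-1)|X_{l-1}|^r-rX_lX_{l-1}^{\langle r-1\rangle}\le2r(X_n^*)^r.
\]
Thus $\E V_n^s\le2p\,\E V_n^{s-1}(X_n^*)^r$, and H\"older's inequality gives $\|V_n\|_s\le2p\|X_n^*\|_p^r$. With \eqref{holder} this proves \eqref{large}.

\medskip
For $\mathbf{p>2m}$ we use the loop $a=[0,1,0]$. By the binomial formula,
\[
a^L\equiv\sum_{j=0}^m\binom Lj\bigl(a-[0]\bigr)^j,
\]
so $\cN_1(a^L)<BL^m$ for all integers $L\ge1$, with $B$ depending only on $m$. Apply Lemma~\ref{absorb} with $\mu=\eta=a^L$ and $R=1$. The path $a^L$ has square function $\sqrt{2L}$ and maximum $1$, whence
\[
C_{p,k}^p\ge\frac{\int S(w)^p\,(\mu+\theta)(dw)}{\int(w^*)^p\,(\mu+\theta)(dw)}\ge\frac{(2L)^{p/2}}{1+A_pBL^m}.
\]
Letting $L\to\infty$ we get $C_{p,k}=\infty$.

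\medskip
We turn to the lower bound for $\mathbf{0<p<2}$. By Theorem~\ref{approx} with $\varepsilon\to0$,
\begin{equation}\label{lower}
C_{p,k}^p\ge\frac{\E S_N(Y)^p}{\E(Y_N^*)^p}
\end{equation}
for every nonzero simple sequence $Y$ with $Y_0=0$ which satisfies \eqref{balance}. To make the proof of \eqref{upper} nearly an equality, we let $Y$ gather almost all of its square function in small steps at its maximal level.

Fix an integer $H$, and let $\PP(Z=x)$ be proportional to $x^{-p-1}$ for $x=1,\dots,H$. Put
\begin{equation}\label{lambda}
\lambda_x=\frac{\E(Z-x)_+}{\PP(Z=x)}=x^2\cdot\frac1x\sum_{y=x}^H\Bigl(\frac yx-1\Bigr)\Bigl(\frac yx\Bigr)^{-p-1}.
\end{equation}
Given $Z=x$, let $L\in\{\lfloor\lambda_x\rfloor,\lfloor\lambda_x\rfloor+1\}$ have mean $\lambda_x$. Consider the random path
\[
[0,1,\dots,Z]\,[Z,Z-1,Z]^L.
\]
For $1\le x\le H$, its expected number of steps from $x$ to $x-1$ is $\PP(Z=x)\lambda_x=\E(Z-x)_+$. Its expected number of steps from $x$ to $x+1$ is the same:
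\[
\PP(Z\ge x+1)+\E(Z-x-1)_+=\E(Z-x)_+.
\]
Let $Y$ be this path multiplied by one independent symmetric sign, and extended to a deterministic length $N$. Then \eqref{balance} holds for $x\ne0$ by the computation above, and for $x=0$ by symmetry. Moreover, $Y_N^*=Z$ and $S_N(Y)^2=Z+2L$. The latter is at least $2\lambda_Z$ when $Z\ge2$.

Take a positive number
\[
\beta<\int_1^\infty(t-1)t^{-p-1}\,dt=
\begin{cases}
\dfrac1{p(p-1)},&1<p<2,\\[2mm]
\infty,&0<p\le1.
\end{cases}
\]
Since \eqref{lambda} contains a Riemann sum with nonnegative terms, there is $M\ge2$, independent of $H$, such that $\lambda_x\ge\beta x^2$ for $M\le x\le H/M$. By \eqref{lower},
\[
C_{p,k}^p\ge(2\beta)^{p/2}\,\frac{\sum_{M\le x\le H/M}x^{-1}}{\sum_{1\le x\le H}x^{-1}}\longrightarrow(2\beta)^{p/2}\qquad\text{as }H\to\infty.
\]
Hence $C_{p,k}=\infty$ for $p\le1$, and \eqref{upper} is an equality for $1<p<2$. This proves (i) and (ii).

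\medskip
Finally we prove (iii), for all $\mathbf{0<p<\infty}$. We use the loops
\[
g_K=[0,1,\dots,K,K-1,\dots,0],\qquad g_0=[0].
\]
Fix an integer $K\ge2$. We claim that, as $R\to\infty$,
\begin{equation}\label{tent}
\cN_R\bigl(g_K-[0]\bigr)\le\frac{5\cdot4^{m+1}}R+O(R^{-2}),
\end{equation}
uniformly for translates by $h\in[-R/2,R/2]$. Here and below the implied constants may depend on $K$. We write the proof for $h=0$, since all its estimates are uniform in $h$.

Let $(\xi_t)_{t=0}^T$, with $T=2K^2$, be the stationary simple random walk on $\{0,\dots,K\}$ which is reflected from $0$ to $1$ and from $K$ to $K-1$. Its stationary law gives mass $1/(2K)$ to each endpoint and $1/K$ to each interior point. It therefore makes each directed nearest-neighbour step $K$ times on average. Let $a$ be the law of $[0,\xi_0,\dots,\xi_T,0]$, and let $b$ be the law of $[0,\xi_0,0]$. We first check that
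\begin{equation}\label{homology}
\bigl(a-[0]\bigr)-\bigl(b-[0]\bigr)-K\bigl(g_K-[0]\bigr)\in I^2.
\end{equation}
For a loop $w=[w_0,\dots,w_l]$ at $0$, put
\[
E_j=[w_0,\dots,w_j,0]-[0,w_j,0],\qquad\omega(x,y)=[0,x,y,0]-[0,y,0].
\]
Then $E_0=0$, $E_l=w-[0]$, and
\[
E_j-E_{j-1}-\omega(w_{j-1},w_j)=\bigl([w_0,\dots,w_{j-1}]-[0,w_{j-1}]\bigr)\bigl([w_{j-1},w_j,0]-[w_{j-1},0]\bigr)\in I^2.
\]
So $w-[0]$ equals $\sum_j\omega(w_{j-1},w_j)$ modulo $I^2$, and $\omega(x,x)=0$. For $x\ne y$, the expected number of steps $(x,y)$ under $a$ is the expected number under $b$ plus $K$ times the number in $g_K$. This proves \eqref{homology}.

The loops in the support of $b$ have length at most $2K$, so Lemma~\ref{norm} gives $\cN_R(b-[0])\le4^{m+1}\cdot2K/R$ for large $R$. To estimate $a$, call a step of $(0,\xi_0,\dots,\xi_T,0)$ \emph{forced} if it is the first step, the last step, or a reflection. The expected total length of the forced steps is $K/2+K/2+T/K=3K$. Replace each forced step, given its intended target, by the martingale step in \eqref{steer}, and stop if the process jumps to $\pm2R$. The other steps are symmetric, so we obtain a martingale law $Q$.

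Let $a'$ be the part of $Q$ on which all the forced steps reach their targets. Then $a'\le Q$ and $a'\le a$. By \eqref{steer} and Jensen's inequality, $a'$ has mass at least $e^{-3K/R}$. Its normalization $a''$ therefore satisfies
\[
\cN_R(a'')\le e^{3K/R},\qquad\|a-a''\|_{\ell^1}\le6K/R.
\]
Lemma~\ref{norm}(c) gives $\cN_R(a''-[0])\le4^{m+1}\cdot3K/R$ for large $R$. Also,
\[
a-a''=\sum_w\bigl(a(w)-a''(w)\bigr)\bigl(w-[0]\bigr),
\]
where $w$ runs over the fixed finite support of $a$. So $\cN_R(a-a'')=O(R^{-2})$ by Lemma~\ref{norm}(d). By the same lemma, the measure in \eqref{homology} has seminorm $O(R^{-2})$. Adding these estimates and dividing by $K$, we get \eqref{tent}.

Now let $H=KM$ and $R=2H$, where $M$ is a large integer. For $0\le i<M$,
\[
g_{(i+1)K}-g_{iK}=[0,1,\dots,iK]\;\zeta_i\;[iK,\dots,1,0],
\]
where $\zeta_i$ is the translate of $g_K-[0]$ by $iK$. Each of the outer factors has length at most $R/2$. By Lemma~\ref{norm} and \eqref{tent}, for large $M$,
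\[
\cN_R\bigl(g_H-[0]\bigr)\le eM\Bigl(\frac{5\cdot4^{m+1}}R+O(R^{-2})\Bigr)<\frac{4^{m+3}}K.
\]
Apply Lemma~\ref{absorb} with $\mu=g_H$ and $\eta=g_H-[0]$. The path $g_H$ has square function $\sqrt{2H}$ and maximum $H$, so
\[
c_{p,k}^p\le\frac{(2H)^{p/2}+A_p4^{m+3}K^{-1}(2H)^p}{H^p}.
\]
Letting first $M\to\infty$ and then $K\to\infty$, we get $c_{p,k}=0$. Theorem~\ref{main} follows.\qed

\end{document}
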